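\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\bbG{\mathbb{G}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\sT{{\sf T}}
\def\Tr{{\sf Tr}}
\def\val{{\sf Val}}
\def\ualpha{\underline{\alpha}}

\title{A Short Proof of the Deshpande--Montanari\\ Sum-of-Squares Lower Bound for Hidden Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande and Montanari showed that the degree-$4$ Sum of Squares (SOS) relaxation of the
clique number of a random graph has value $\Omega(n^{1/3}/\log n)$. Their main theorem asserts that
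an explicit witness matrix is positive semidefinite with high probability. We give a self-contained
proof in about two pages. An exact identity reduces positivity to a norm bound for one
random matrix, and one count of closed walks gives that bound. No eigenspace decomposition,
Schur complement or case analysis is needed.

The theorem as originally printed is false, because one coefficient of the witness lacks a factor $4$.
We show that no other factor can work, and we prove the corrected statement
on a range of parameters that contains the original one.
\end{abstract}

\tableofcontents

\section{Introduction}

Many statistical problems can be solved by exhaustive search at signal strengths where
every known efficient method fails. One way to gather evidence that such a gap is real is to prove
that strong convex relaxations cannot close it. The standard test case is the hidden clique
problem \cite{Jer92}, in which a graph $G$ on $[n]=\{1,\dots,n\}$ is drawn in one of two ways:
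\begin{description}
\item[Hypothesis $H_0$:] Each pair of vertices is an edge with probability $1/2$, independently.
\item[Hypothesis $H_1$:] The graph is drawn as under $H_0$, and then a uniformly random set of $k$ vertices
is completed to a clique.
\end{description}
Exhaustive search separates the hypotheses once $k\ge(2+\eps)\log_2 n$, while the known
polynomial-time algorithms, starting with \cite{AKS98}, need $k$ of order $\sqrt n$.

A lower bound for the SOS hierarchy requires a \emph{witness}: a feasible point of the relaxation
that has large value under $H_0$. The simplest candidate gives equal weight to all cliques of
equal size. Feige and Krauthgamer \cite{FK03} used it for the Lov\'asz--Schrijver hierarchy,
Meka and Wigderson \cite{MW13} proposed it for SOS, and Meka, Potechin and Wigderson \cite{MPW15}
analyzed it at every degree. At degree $4$, Deshpande and Montanari \cite{DM15} pushed the analysis to
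$k$ of order $n^{1/3}/\log n$. By an argument of Kelner \cite{Bar14,HKP15}, the exponent $1/3$ is the best
this witness can give.

The proof in \cite{DM15} takes about twenty-five pages. It forms two Schur complements, splits
the remaining space into three irreducible representations of the symmetric group, and estimates
fifteen types of random matrices, along with several correction terms. Hopkins, Kothari and Potechin \cite{HKP15}
made this approach systematic and extended it to all degrees. The norm estimates are now instances of general
theorems on graph matrices \cite{MP16}; see \cite{Pot} for an exposition in that language.
One must still match each estimate with a suitable positive part of the witness,
as Kunisky and Yu \cite{KY22} do for Paley graphs.
More elaborate witnesses give stronger lower bounds, with longer proofs. They reach $\sqrt n$ up to logarithms at degree $4$
\cite{HKP15,RS15}, $n^{1/2-o(1)}$ at every fixed degree \cite{BHK16}, and recently $c\sqrt n$ at
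degree $4$ \cite{XFQT26}.

This note proves the main theorem of \cite{DM15}, after a necessary correction of one constant,
in two steps that rely on no outside result.
\begin{itemize}
\item We replace a test vector by its weighted sums over supersets. In these coordinates the quadratic form of
the witness is \emph{exactly} a positive diagonal form plus copies of the form of a single matrix $R$.
\item We bound $\|R\|$ by the moment method, treating all of its terms together. The exponent $1/3$
comes from one fact: in a graph with all degrees $1$ or $2$, an independent set contains
at most two thirds of the vertices.
\end{itemize}

Both steps have antecedents. Sums over supersets are a classical tool for the Johnson scheme,
which underlies \cite{MW13,MPW15}. Writing a moment matrix as $\mathcal{L}\mathcal{Q}\mathcal{L}^{\sT}$, with
$\mathcal{L}$ depending on the graph and $\mathcal{Q}$ nearly diagonal, is the strategy of Barak et al.\ \cite{BHK16},
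where the factorization is approximate and has to be iterated. The moment method is used as in
\cite{FK81,DM15}, and the relation between norms and vertex covers comes from \cite{HKP15,MP16}.
Charging a vertex to its first and last appearances in a walk is also a known device, see for instance
\cite{HKPX23}. Our contribution is the observation that, with geometric weights and the right convention
on the diagonal, the factorization has no error term and leaves only one matrix to estimate.

Section \ref{sec:Main} states the theorem, explains the correction, and derives the lower bounds for hidden clique
and hidden submatrix. Section \ref{sec:Strategy} defines $R$, and Section \ref{sec:Proof} contains the proofs.

\section{Main results}
\label{sec:Main}

Logarithms are natural, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a
matrix. We write $\bbG(n,p)$ for the Erd\H{o}s--R\'enyi law with edge probability $p$.

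\subsection{Positivity of the witness}

For $A\subseteq[n]$, put $\cG_A=1$ if $A$ is a clique of $G$ and $\cG_A=0$ otherwise. Sets with at most one
element count as cliques. Given $\ualpha=(\alpha_1,\dots,\alpha_4)$ and $\alpha_0=1$, the witness is the matrix
\begin{align}
M(G,\ualpha)_{A,B}=\alpha_{|A\cup B|}\,\cG_{A\cup B}\,,\qquad A,B\subseteq[n],\quad |A|,|B|\le 2\,.
\end{align}
The coordinate vector indexed by $A$ is denoted by $e_A$.

\begin{theorem}\label{thm:main}
Let $n\ge 8$ and $0<p\le 1$, and set
\begin{align}
\alpha_1=\kappa\,,\quad \alpha_2=2\frac{\kappa^2}{p}\,,\quad \alpha_3=4\frac{\kappa^3}{p^3}\,,\quad
\alpha_4=8\frac{\kappa^4}{p^6}\,,\qquad\text{where}\quad
0<\kappa\le\frac{p^3}{1200\,n^{2/3}\log n}\,. \label{eq:params}
\end{align}
Then, for $G\sim\bbG(n,p)$,
\begin{align}
\prob\big\{M(G,\ualpha)\succeq 0\big\}\ge 1-\frac1n\,.
\end{align}
\end{theorem}

Theorem 1 of \cite{DM15} claims this conclusion for large $n$, assuming that
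\begin{align}
\frac{\log n}{n}\le\kappa\le\frac{n^{-2/3}}{\log n}\,,\qquad p\ge c\,(\kappa\log n)^{1/4}n^{1/6}
\label{eq:DMrange}
\end{align}
with $c$ a large constant. For $c\ge 6$ the second condition gives
$\kappa\le p^4/(1296\,n^{2/3}\log n)$, so Theorem \ref{thm:main} covers all of this range.

There is one other difference: \cite{DM15} prints $\alpha_3=\kappa^3/p^3$. The next proposition shows that
the printed statement is false and that our value of $\alpha_3$ is forced. Its hypotheses
hold throughout the range \eqref{eq:DMrange} when $n$ is large.

\begin{proposition}\label{prop:four}
Fix $a\ne4$. Take $\alpha_1,\alpha_2,\alpha_4$ as in Eq.~\eqref{eq:params} and $\alpha_3=a\kappa^3/p^3$.
If $n\kappa\to\infty$ and $p\ge n^{-1/12}$, then $\prob\{M(G,\ualpha)\succeq0\}\to0$ for $G\sim\bbG(n,p)$.
\end{proposition}

The slip is in \cite[Lemma 4.3]{DM15}. The estimate of $W_{11}$ there omits the term
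$2n\alpha_2^2/\alpha_1=8n\kappa^3/p^2$, which exceeds the available eigenvalue
$\overline W_{11}\approx n\kappa^3/p^2$. The correction has no effect on the resulting SOS lower bounds.

\subsection{A lower bound for Hidden Clique}

Let $\cC_4(n)$ be the set of positive semidefinite matrices $X$, indexed like $M$, such that
$X_{\emptyset,\emptyset}=1$ and each $X_{A,B}$ lies in $[0,1]$ and depends only on $A\cup B$.
The degree-$4$ SOS value $\val(G;4)$ is the maximum of $\sum_iX_{\{i\},\{i\}}$ over those $X\in\cC_4(n)$ that have
$X_{A,B}=0$ whenever $\cG_{A\cup B}=0$. Put
\begin{align}
k_0=\frac{n^{1/3}}{9600\log n}\,.
\end{align}
The two corollaries below are deduced essentially as in \cite{DM15}.

\begin{corollary}\label{cor:clique}
Let $n\ge8$. Under either hypothesis, $\val(G;4)\ge k_0$ with probability at least $1-1/n$.
In particular, the test that rejects $H_0$ when $\val(G;4)>c_*k$ fails if $c_*k<k_0$.
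\end{corollary}
\begin{proof}
Take $p=1/2$ and $\kappa=k_0/n$, so that $\ualpha=(\kappa,4\kappa^2,32\kappa^3,512\kappa^4)\in[0,1]^4$.
Under $H_0$, Theorem \ref{thm:main} shows that $M(G,\ualpha)$ is feasible with probability at least $1-1/n$.
Its value is $n\kappa=k_0$. Adding edges only removes constraints, so the bound also holds under $H_1$.
\end{proof}

\subsection{A lower bound for Hidden Submatrix}

In the Gaussian version of the problem we observe independent normal variables $(D_{ij})_{i<j}$ of variance one.
Under $H_0$ they are centered. Under $H_1$, a constant $\mu>0$ is added to those with both indices in a hidden
set of size $k$. The SOS test of \cite{DM15} rejects $H_0$ if some $X\in\cC_4(n)$ satisfies
\begin{align}
\sum_iX_{\{i\},\{i\}}\le k\,,\qquad \sum_{i<j}D_{ij}X_{\{i\},\{j\}}\ge c_*\mu k^2\,. \label{eq:test}
\end{align}

\begin{corollary}
If $k\le k_0$ and $2c_*\mu k\le k_0$, then under both hypotheses this test rejects $H_0$ with probability $1-O(1/n)$.
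\end{corollary}
\begin{proof}
Under $H_0$, the pairs with $D_{ij}>0$ form a graph $G\sim\bbG(n,1/2)$. Take $\ualpha$ as in the previous
proof, let $\theta=k/k_0$, and set $X=\theta M(G,\ualpha)+(1-\theta)e_\emptyset e_\emptyset^{\sT}$.
Then $X\in\cC_4(n)$ with probability at least $1-1/n$, and the first sum in Eq.~\eqref{eq:test} equals $k$.
The second equals $4\theta\kappa^2Z$, where $Z=\sum_{i<j}\max(D_{ij},0)$ has mean $\binom n2/\sqrt{2\pi}$
and variance at most $n^2$. By Chebyshev's inequality, $Z\ge n^2/8$ with probability $1-O(n^{-2})$. In that case
$4\theta\kappa^2Z\ge kk_0/2\ge c_*\mu k^2$. Since $X$ has nonnegative entries, it still satisfies
Eq.~\eqref{eq:test} after $\mu$ is added to some of the $D_{ij}$.
\end{proof}

The condition $k=O(k_0)$ does not appear in the statement of \cite[Theorem 3]{DM15}, but the
rescaling in its proof also requires it.

\section{Further definitions and proof strategy}
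\label{sec:Strategy}

From now on $t=2\kappa$. The weights in Eq.~\eqref{eq:params} are then
$\alpha_r=\frac12t^rp^{-\binom r2}$ for $1\le r\le4$. Hence
\begin{align}
M(G,\ualpha)=\tfrac12\,e_\emptyset e_\emptyset^{\sT}+\tfrac12\,K\,,\qquad\text{where}\quad
K_{A,B}=m_{A\cup B}\,,\quad m_A=t^{|A|}p^{-\binom{|A|}{2}}\cG_A\,, \label{eq:K}
\end{align}
and it is enough to prove $K\succeq0$. Define the symmetric $n\times n$ matrix $w$ by
\begin{align}
w_{ij}=\frac{\cG_{\{i,j\}}}{p}-1\quad(i\ne j)\,,\qquad w_{ii}=-1\,.
\end{align}
Its entries above the diagonal are independent and centered, and all entries satisfy $|w_{ij}|\le1/p$.
The diagonal is chosen so that $\prod_{i\in A,\,j\in B}(1+w_{ij})$ vanishes whenever $A$ and $B$ meet.
This lets us sum over $A$ and $B$ independently, with no correction for overlapping pairs.

For nonempty $I,J\subseteq[n]$ of size at most $2$, let $\cF(I,J)$ be the family of sets
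$F\subseteq I\times J$ whose two projections are $I$ and $J$. Equivalently, $F$ is a bipartite graph between
disjoint copies of $I$ and $J$ that has no isolated vertex. The sets $I$ and $J$ themselves may intersect.
Our one error matrix is the symmetric matrix
\begin{align}
R_{I,J}=t^{(|I|+|J|)/2}\sum_{F\in\cF(I,J)}w_F\,,\qquad w_F=\prod_{(i,j)\in F}w_{ij}\,,\qquad 1\le|I|,|J|\le2\,.
\label{eq:R}
\end{align}

The following remarks are only motivation. If the entries of $K$ are expanded in the variables $w_{ij}$,
many of the resulting bipartite graphs have isolated vertices. Each isolated vertex contributes a factor $\sqrt n$ to the
norm of the corresponding matrix, and this is why \cite{DM15} has to track eigenspaces. The change of variables below absorbs
all isolated vertices. The worst graph that remains is the star with two edges. Its matrix has norm about
$t^{3/2}n$, which is small when $t$ is well below $n^{-2/3}$.

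\section{Proofs}
\label{sec:Proof}

\subsection{Main technical results and proof of Theorem \ref{thm:main}}

Let $f$ be a real vector indexed by the subsets of $[n]$ of size at most $2$. For $|S|\le2$ and $1\le|I|\le2$, define
\begin{align}
y_S=t^{-|S|/2}\sum_{A\supseteq S}m_Af_A\,,\qquad
y^S_I=\begin{cases}y_{S\cup I}&\text{if $I\cap S=\emptyset$ and $|S\cup I|\le2$,}\\ 0&\text{otherwise.}\end{cases}
\label{eq:y}
\end{align}
Thus each $y^S$ is a vector indexed like the rows of $R$.

\begin{proposition}\label{prop:identity}
For every graph $G$ and every vector $f$,
\begin{align}
\<f,Kf\>=\sum_{|S|\le2}p^{\binom{|S|}{2}}\Big(y_S^2+\<y^S,Ry^S\>\Big)\,. \label{eq:identity}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:norm}
If $G\sim\bbG(n,p)$, $n\ge8$ and $0<t\le p^3/(600\,n^{2/3}\log n)$, then $\|R\|\le p/3$ with probability at least $1-1/n$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
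A set of size at most $2$ has at most three proper subsets, so $\sum_S\|y^S\|^2\le3\|y\|^2$.
Every coefficient $p^{\binom{|S|}{2}}$ in Eq.~\eqref{eq:identity} lies in $[p,1]$. Therefore, for all $f$,
\begin{align}
\<f,Kf\>\ge\big(p-3\|R\|\big)\,\|y\|^2\,. \label{eq:lower}
\end{align}
By Proposition \ref{prop:norm}, $K\succeq0$ with probability at least $1-1/n$. The theorem follows from Eq.~\eqref{eq:K}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:identity}}

We first claim that
\begin{align}
m_{A\cup B}=m_Am_B\sum_{S\subseteq A\cap B}t^{-|S|}p^{\binom{|S|}{2}}
\prod_{i\in A\setminus S,\;j\in B\setminus S}(1+w_{ij})\,. \label{eq:union}
\end{align}
If $S\ne A\cap B$, the product contains a factor $1+w_{ii}=0$. So only $S=A\cap B$ contributes.
For this $S$, every pair in $A\cup B$ lies in $A$, lies in $B$, or joins $A\setminus S$ to $B\setminus S$.
Hence both sides vanish unless $A\cup B$ is a clique. If it is a clique, the powers of $t$ and $p$ agree,
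because $m_Am_B$ counts the vertices and pairs of $S$ twice, and the product supplies a factor $1/p$ for each joining pair.
This proves Eq.~\eqref{eq:union}.

Next, expand the product as the sum of $w_F$ over all $F\subseteq(A\setminus S)\times(B\setminus S)$,
and group the nonempty $F$ by their projections $I$ and $J$:
\begin{align}
\prod_{i\in A\setminus S,\;j\in B\setminus S}(1+w_{ij})
=1+\sum_{\emptyset\ne I\subseteq A\setminus S}\;\sum_{\emptyset\ne J\subseteq B\setminus S}
t^{-(|I|+|J|)/2}R_{I,J}\,.
\end{align}
Substitute this into Eq.~\eqref{eq:union}, multiply by $f_Af_B$, and sum over $A$ and $B$ with $S,I,J$ held fixed.
The constant term gives $p^{\binom{|S|}{2}}y_S^2$. For $I$ and $J$ disjoint from $S$, the sums run independently over
$A\supseteq S\cup I$ and $B\supseteq S\cup J$, and give
\begin{align}
p^{\binom{|S|}{2}}\,t^{-|S|-(|I|+|J|)/2}\,R_{I,J}\Big(\sum_{A\supseteq S\cup I}m_Af_A\Big)
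\Big(\sum_{B\supseteq S\cup J}m_Bf_B\Big)=p^{\binom{|S|}{2}}R_{I,J}\,y^S_I\,y^S_J\,.
\end{align}
Summing over $S,I,J$ yields Eq.~\eqref{eq:identity}. \qed

\subsection{Controlling $R$ by the moment method}

A \emph{walk} of length $L$ consists of sets $I_0,I_1,\dots,I_L=I_0$, each of size $1$ or $2$, together with graphs
$F_s\in\cF(I_{s-1},I_s)$ for $1\le s\le L$. Its \emph{size} is $N=\sum_{s=1}^L|I_s|$, so $L\le N\le2L$.
By Eq.~\eqref{eq:R},
\begin{align}
\E\,\Tr(R^L)=\sum_{\text{walks}}t^N\,\E\{w_{F_1}\cdots w_{F_L}\}\,. \label{eq:trace}
\end{align}
We say that a walk \emph{contributes} if its expectation in this sum is nonzero.

\begin{lemma}\label{lem:count}
For a contributing walk of size $N$, the number $v=|I_0\cup\dots\cup I_L|$ is at most $2N/3+2$.
\end{lemma}
\begin{proof}
For $1\le s\le L$, let
\begin{align}
U_s=I_{s-1}\setminus(I_s\cup\dots\cup I_L)\,,\qquad V_s=I_s\setminus(I_0\cup\dots\cup I_{s-1})\,.
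\end{align}
These are the vertices last seen at time $s-1$ and those first seen at time $s$. In the bipartite graph $F_s$,
mark $U_s$ on the left and $V_s$ on the right.

No edge of $F_s$ joins two marked vertices. Indeed, suppose $(i,j)\in F_s$ with $i\in U_s$ and $j\in V_s$.
Since $j\notin I_{s-1}$, we have $i\ne j$ and $(j,i)\notin F_s$. No graph before $F_s$ involves $j$, and no
graph after $F_s$ involves $i$. So the centered variable $w_{ij}=w_{ji}$ occurs exactly once in
$w_{F_1}\cdots w_{F_L}$, and the walk does not contribute.

As $F_s$ has no isolated vertex, every marked vertex has an unmarked neighbor. Every unmarked vertex has at most two neighbors.
Hence at most two thirds of the vertices are marked:
\begin{align}
|U_s|+|V_s|\le\tfrac23\big(|I_{s-1}|+|I_s|\big)\,. \label{eq:twothirds}
\end{align}
Now $\sum_s|U_s|=v-|I_L|$ and $\sum_s|V_s|=v-|I_0|$. Summing Eq.~\eqref{eq:twothirds} over $s$ gives $2v-4\le4N/3$.
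\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
Fix the sizes $|I_1|,\dots,|I_L|$, which can be done in $2^L$ ways and determines $N$.
Listing the elements of $I_1,\dots,I_L$ in turn gives a word of length $N$ over $[n]$. There are at most $N^N$ ways to
decide which positions carry equal letters. For a contributing walk, Lemma \ref{lem:count} then leaves
at most $n^{2N/3+2}$ choices of letters. Since $\sum_s|I_{s-1}||I_s|\le2N$, there are at most $4^N$ choices of
$F_1,\dots,F_L$, and each satisfies $|w_{F_1}\cdots w_{F_L}|\le p^{-2N}$. The walks with the given sizes
therefore add at most
\begin{align}
n^2\Big(\frac{4Nt\,n^{2/3}}{p^2}\Big)^N\le n^2\eps^N\,,\qquad\text{where}\quad\eps=\frac{8Lt\,n^{2/3}}{p^2}\,,
\end{align}
to the sum \eqref{eq:trace}. Since $N\ge L$, we obtain
\begin{align}
\E\,\Tr(R^L)\le n^2(2\eps)^L\qquad\text{whenever }\eps\le1\,. \label{eq:moment}
\end{align}
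Choose an even integer $L\in[3\log n,4\log n]$, which exists because $\log n\ge2$. The hypothesis on $t$ gives
$\eps\le4p/75$. As $R$ is symmetric and $L$ is even, $\|R\|^L\le\Tr(R^L)$, and Markov's inequality yields
\[
\prob\{\|R\|>p/3\}\le n^2\Big(\frac{6\eps}{p}\Big)^L\le n^2\Big(\frac{8}{25}\Big)^L\le n^2e^{-L}\le\frac1n\,. \qedhere
\]
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. We record two by-products, both for fixed $p\in(0,1)$.

\begin{remark}[Removing the logarithm]
Let $t\le n^{-2/3}$, and let $R'$ keep only the entries of $R$ with $|I|=|J|$. For such $I,J$, every graph in $\cF(I,J)$
has a perfect matching, so Eq.~\eqref{eq:twothirds} holds with $1/2$ in place of $2/3$. Thus $R'$ satisfies
Eq.~\eqref{eq:moment} with $\eps=8Lt\sqrt n/p^2=o(1)$, and $\|R'\|\to0$ in probability.
The remaining entries $R_{\{i\},\{j,l\}}=t^{3/2}w_{ij}w_{il}$ form a submatrix of $t^{3/2}\,w\otimes w$, whence
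$\|R-R'\|\le t^{3/2}\|w\|^2$. By \cite{FK81}, $\|w\|\le C_p\sqrt n$ with probability tending to one.
So Eq.~\eqref{eq:lower} gives $\prob\{M(G,\ualpha)\succeq0\}\to1$ for $\kappa\le c_pn^{-2/3}$, with $c_p>0$ small enough.
This removes the logarithm from the bound for this witness, a possibility raised in \cite{DM15}.
\end{remark}

\begin{remark}[Higher degree]
Fix $q$, and allow sets of size up to $q$ in the definitions of $K$, $R$, $y$ and $y^S$. The proof of
Proposition \ref{prop:identity} is unchanged, and shows that $K\succeq0$ if $\|R\|\le2^{-q}p^{\binom q2}$.
The graphs $F_s$ now have degrees between $1$ and $q$, so Lemma \ref{lem:count} becomes $v\le qN/(q+1)+q$.
Using $N\le qL$ and $\sum_s|I_{s-1}||I_s|\le qN$, the same count gives $\E\,\Tr(R^L)\le n^q(q\eps)^L$
whenever $\eps=q(2/p)^qLt\,n^{q/(q+1)}\le1$. Taking $L$ even and of order $\log n$, we find that
$K\succeq0$ with high probability for $nt\le c_{p,q}\,n^{1/(q+1)}/\log n$. This is the exponent obtained for degree $2q$
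in \cite{HKP15}. That paper also enforces the constraint $\sum_ix_i=k$ and lets $q$ grow, which we do not.
\end{remark}

\subsection{Proof of Proposition \ref{prop:four}}

For $1\le r\le4$, let $T_r$ be the number of ordered $r$-tuples of distinct vertices that form a clique.
Then $\E T_r=(1+o(1))\,n^rp^{\binom r2}$. Grouping pairs of tuples by the number $j$ of shared vertices gives
\begin{align}
\frac{{\rm Var}(T_r)}{(\E T_r)^2}=O\Big(\sum_{j=2}^4n^{-j}p^{-\binom j2}\Big)=o(1)\,.
\end{align}
Put $s_r=\alpha_rT_r$ and $k=n\kappa$. It follows that $s_r/k^r$ tends in probability to $1,2,a,8$ for $r=1,2,3,4$,
respectively.

Suppose $M=M(G,\ualpha)\succeq0$, and let $u_i=\sum_{j\ne i}e_{\{i,j\}}$. With respect to the form defined by $M$,
take first the sum over $i$ of the Gram matrices of $(e_{\{i\}},u_i)$, and second the Gram matrix of
$(\sum_ie_{\{i\}},\sum_iu_i)$. These are
\begin{align}
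\begin{pmatrix}s_1&s_2\\ s_2&s_2+s_3\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}s_1+s_2&2s_2+s_3\\ 2s_2+s_3&2s_2+4s_3+s_4\end{pmatrix},
\end{align}
and both must have nonnegative determinant. Since $k\to\infty$, the determinants divided by $k^4$ and $k^6$
tend in probability to $a-4$ and $16-a^2$, respectively. The first limit is negative if $a<4$, and the second is negative if $a>4$. \qed

\end{document}
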